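# Shift-Optimal Label-Free Augmentation for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of contrastive learning theory draws both members of a positive pair from one class, whereas an implementation must construct the positive without labels. Tran et al. account for this difference with a shift term and reduce it by mixing each image with another image from its batch. We determine how small the shift can be made by any rule that sees an anchor and $b$ independent unlabeled examples. Our data model has a fixed number of identity-covariance Gaussian classes in $\mathbb R^d$, with $d$ larger than that number. The unknown weights and means range over an open, bounded, nondegenerate family. We measure the shift conditionally on the anchor, in the worst case over mixtures and feature extractors.

Up to constant factors, the optimal shift is $\exp(-\Theta(\min\{b/d,\sqrt b\}))$. For $d\ll b\ll d^2$ it is $\exp(-(2\pi^2+o(1))\,b/(Rd))$, where $R$ is an explicit function of the class confusion matrices. The same rates hold for the difference between the practical and ideal population InfoNCE losses. In comparison, rules that preserve the anchor's Fourier phase have shift at least $1-O(d^{-1/2})$, and sampling from a fitted mixture has worst-case shift $\Omega(1/b)$.

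## 1 Introduction

Contrastive learning trains a feature extractor to place an anchor near a positive example and far from negative examples [2]. In a standard theoretical model, the anchor and its positive are independent draws from the same class [3, 4, 6]. An unsupervised method does not know the classes, so it uses augmentations instead.

Tran et al. [1] quantify this substitution by a *shift*, which compares the mean feature of an augmented anchor with the mean feature of an ideal positive. To reduce it, they mix the Fourier amplitude of each view with that of its nearest neighbor in the batch. The value they measure falls from 0.856 to 0.848, and they leave other ways of reducing it to future work.

Their proposal raises a minimax question. If an augmentation may use the rest of the batch in any way, how much shift must remain? The answer does not follow from estimation rates. The shift averages over the augmentation, and hence over the batch, before taking a norm. It is therefore a bias, and it can be far smaller than the error with which one batch determines the classes.

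In this paper, we answer the question for the Gaussian mixture families of Section 3. Our contributions are as follows.

- We prove a lower bound on the worst-case shift of every label-free rule. We also show that, for a fixed temperature, number of negatives and negative weight, the shift forces a proportional change in the InfoNCE loss of some feature extractor.
- We construct a rule that matches the lower bound, even in total variation. For small $\delta$, the batch size needed for shift $\delta$ is $\Theta(d\log(1/\delta)+\log^2(1/\delta))$. When $1\ll\log(1/\delta)\ll d$, it is
$$(1+o(1))\,\frac{R}{2\pi^2}\,d\log\frac1\delta .$$
- We show that two natural designs are far from optimal: preserving the anchor's Fourier phase, and sampling from a fitted mixture.

Our results concern population quantities. We make no claim about the running time of the optimal rule.

## 2 Related Works

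### 2.1 Self-Supervised Learning

Arora et al. [3] and Bao et al. [4] bound supervised losses using ideal positive pairs. Zhang et al. [5] sharpen these bounds and extend them to overlapping augmentations. Bansal et al. [6] study Gaussian mixtures, assuming access to positives that are biased toward the anchor's component. Saunshi et al. [7] show that loss-based guarantees can be vacuous for disjoint augmentations. These works take the source of positives as given.

The methods of [1, 8] construct positives from other unlabeled examples, with [1] using the amplitude mixing of [9]. To our knowledge, no minimax rate was known for this kind of augmentation.

### 2.2 Sampling with Small Bias

The closest work is that of Cui and Liu [10], who ask how quickly a posterior sampler can converge after averaging over its training set. For an unknown prior and a known likelihood, they obtain bias $O(n^{-k})$ for every fixed $k$, in general through signed combinations. They also show that zero bias can be impossible. Our model is different and parametric. In it we obtain a true sampler, exponential decay with explicit dependence on dimension, and a matching lower bound. High-order bias reduction for Gaussian functionals is studied in [11].

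Several of our tools have earlier sources.

- Stefanski [12] observed that the complex poles of the logistic function obstruct unbiased estimation under Gaussian noise.
- Seita et al. [13] deconvolve the logistic distribution numerically, and Fourier truncation is classical in deconvolution [14].
- The product in Lemma 6 is the Poisson estimator [15].
- Complex interpolation is used for minimax problems in [16].
- Our pilot is a standard minimum-distance estimator [17].

## 3 Problem Formulation and Notions

**Data.** Fix $M\ge2$ and let $d>M$. Write $\varphi$ for the standard Gaussian density. A parameter $\theta=(\alpha_k,\mu_k)_{k\le M}$ defines the density and class posteriors
$$p_\theta(x)=\sum_k\alpha_k\varphi(x-\mu_k),\qquad w_k(x)=\frac{\alpha_k\varphi(x-\mu_k)}{p_\theta(x)}.$$

The *shape* of $\theta$ consists of $\alpha$ and the Gram matrix of the means. Fix a nonempty bounded set $\mathcal O$ of shapes that is relatively open in the product of the simplex and the positive semidefinite cone. We assume that on its closure the weights are positive and the means are distinct. Let $\Theta_d$ be the set of mixtures in $\mathbb R^d$ with shape in $\mathcal O$. For example, one may require $\alpha_k>\alpha_0$, $|\mu_k|<r_1$ and $|\mu_k-\mu_l|>r_2$ for $k\ne l$, with positive constants $\alpha_0,r_1,r_2$.

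**Positive pairs.** The ideal distribution $p_{\rm pos}$ draws a class and then two independent examples from it. Given the anchor $x\sim p_\theta$, the ideal positive has law
$$P_\theta(\cdot\mid x)=\sum_k w_k(x)\,\mathcal N(\mu_k,I).$$

A *label-free rule* $Q$ is any randomized map from an anchor $x$ and a batch $B=(x_1,\dots,x_b)$ to a point $x^+\in\mathbb R^d$. It may depend on $\mathcal O,b,d$, but not on $\theta$. We draw $B\sim p_\theta^{\otimes b}$ independently of $x$. Let $Q_\theta(\cdot\mid x)$ be the law of $x^+$ given $x$, and let $\tilde p_{\rm pos}$ be the law of $(x,x^+)$.

**Losses.** A feature extractor is a measurable map $f$ from $\mathbb R^d$ to a unit sphere of any finite dimension. For fixed $K\ge1$ and $\beta,\tau>0$, the population InfoNCE loss of [1] is
$$\mathcal L(f,p)=\mathbb E\log\Big(1+\frac\beta K\sum_{i=1}^K e^{f(x)\cdot(f(x_i^-)-f(x^+))/\tau}\Big).$$
Here $(x,x^+)\sim p$, and the negatives are independent draws from $p_\theta$, independent of the pair. We evaluate a rule by three quantities:
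$$\mathrm{Shift}(Q,\theta)=\sup_f\ \mathbb E_x\Big|\int f\,dQ_\theta(\cdot\mid x)-\int f\,dP_\theta(\cdot\mid x)\Big|,$$
$$\mathrm{Gap}(Q,\theta)=\sup_f\big|\mathcal L(f,\tilde p_{\rm pos})-\mathcal L(f,p_{\rm pos})\big|,\qquad \mathrm{TV}(Q,\theta)=\|\tilde p_{\rm pos}-p_{\rm pos}\|_{\rm TV}.$$

The shift in the appendix of [1] has a factor $1/\tau$ and uses the mean feature of the anchor's true class. We use the conditional expectation of that mean given $x$. When classes overlap, this change is needed for the shift to vanish at $\tilde p_{\rm pos}=p_{\rm pos}$. By Jensen's inequality our version is no larger, so our lower bounds apply to both. Our upper bounds concern our version. It still bounds the change in $\mathbb E f(x)\cdot f(x^+)$, which is the role of the shift in the proofs of [1].

**The confusion constant.** Define
$$J(\theta)=\mathbb E[w(x)w(x)^\top],\qquad R(\theta)=\max_{k\ne l}\,(e_k-e_l)^\top J(\theta)^{-1}(e_k-e_l),\qquad R=\sup_{\Theta_d}R(\theta).$$
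The matrix $J$ is the joint law of the true label and a label drawn from the posterior. It is positive definite because distinct Gaussian densities are linearly independent. It is a continuous function of the shape, so $R$ is finite and independent of $d$.

Since $J\preceq\operatorname{diag}(\alpha)$, we have $R(\theta)\ge2M$. Balanced classes approach this value as their separation grows. For two balanced classes with means $\pm\mu$, we have $R(\theta)=4/\mathbb E\tanh^2(\mu\cdot x)$.

The positive constants $c,C$ may change from line to line. They may depend on $\mathcal O$ and $\varepsilon$, and on $K,\beta,\tau$ where $\mathrm{Gap}$ appears. They never depend on $b$ or $d$.

## 4 Shift-Optimal Self-Supervised Learning

We first compare the three measures of error. We then give the lower bound and a rule that attains it. All proofs are in the appendix.

### 4.1 Theory Development for the Shift

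**Theorem 1.** *There is $c>0$, depending only on $K,\beta,\tau$, such that for every $Q$ and $\theta$,*
$$c\,\mathrm{Shift}\le\mathrm{Gap}\le\frac2\tau\,\mathrm{TV},\qquad \mathrm{Shift}\le2\,\mathrm{TV}.$$

The first inequality shows that any comparison of the two InfoNCE losses that is uniform in $f$ must pay for the shift. The theorem also reduces our task to a lower bound on $\mathrm{Shift}$ and an upper bound on $\mathrm{TV}$.

### 4.2 Theory Development for Arbitrary Rules

**Theorem 2.** *For every $\varepsilon>0$ there are $c,C>0$ such that, for all $d>M$, all $b\ge0$ and every label-free rule $Q$,*
$$\sup_{\theta\in\Theta_d}\mathrm{Shift}(Q,\theta)\ge c\exp\Big(-\min\Big\{(1+\varepsilon)\frac{2\pi^2b}{Rd},\ C\sqrt b\Big\}\Big).$$

The obstruction is analytic. The expectation of a bounded function of the batch extends to an entire function of the class means. The posterior does not, because two competing classes cancel in its denominator when their logits differ by $i\pi$. Fisher information limits how quickly the entire function can grow off the real axis, and so limits how well it can approximate the posterior. The term $\sqrt b$ comes from rare anchors of large norm.

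### 4.3 Exploiting the Theory for an Optimal Rule

Our rule has three stages.

1. It fits a rough pilot mixture on a small part of the batch. It splits the remainder into blocks of size $\Theta(\sqrt b)$, each of which gives an almost unbiased estimate of the parameters.
2. It writes the softmax as an integral of complex exponentials, removes the high frequencies, and estimates each remaining exponential from the blocks. With high probability the result is a probability vector, from which the rule draws a class.
3. It uses unused blocks to draw from that class, with a correction that cancels the variance added by estimating the mean.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for all $d>M$ and $b\ge0$, some label-free rule satisfies*
$$\sup_{\theta\in\Theta_d}\mathrm{TV}(Q,\theta)\le C\exp\Big(-(1-\varepsilon)\frac{2\pi^2b}{R\,(d+C\sqrt b)}\Big).$$

Theorems 1–3 give our main result.

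**Theorem 4.** *Let $\mathcal E(b,d)$ be $\inf_Q\sup_{\theta\in\Theta_d}$ of any one of $\mathrm{Shift}$, $\mathrm{Gap}$ and $\mathrm{TV}$. For all $d>M$ and $b\ge0$,*
$$c\,e^{-C\min\{b/d,\sqrt b\}}\le\mathcal E(b,d)\le C\,e^{-c\min\{b/d,\sqrt b\}}.$$
*If $b/d\to\infty$ and $b/d^2\to0$, with $\mathcal O,K,\beta,\tau$ fixed, then*
$$\mathcal E(b,d)=\exp\Big(-(1+o(1))\frac{2\pi^2b}{Rd}\Big).$$

Thus batches of size $O(d)$ leave a constant worst-case shift, whatever the augmentation. With larger batches, one label-free rule reproduces the ideal InfoNCE loss of all feature extractors at once, with exponentially small error.

## 5 Ablation Studies

We now restrict the rule in two natural ways and prove what each restriction costs.

**Proposition 5.**

*(a) View $\mathbb R^d$ as a space of images. If $x^+$ almost surely has the same discrete Fourier phase as $x$, then $\mathrm{Shift}(Q,\theta)\ge1-C/\sqrt d$ for every $b$ and every $\theta\in\Theta_d$.*

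*(b) Suppose $x^+=\nu+Z$, where $\nu$ is any randomized function of $(x,B)$ and $Z\sim\mathcal N(0,I)$ is fresh noise. Then $\sup_{\Theta_d}\mathrm{Shift}(Q,\theta)\ge c/(b+1)$.*

Part (a) covers amplitude mixing applied directly to the anchor, for any mixing strength and any choice of neighbor. It does not cover the full pipeline of [1], which first applies SimCLR augmentations. Part (b) covers sampling from $P_{\hat\theta}(\cdot\mid x)$ for every estimator $\hat\theta$. Improving the estimator alone therefore cannot give the rate of Theorem 4.

## 6 Conclusions

We determined the optimal decay of the positive-pair shift for identity-covariance Gaussian mixtures with a fixed number of classes, including the constant in the exponent when $d\ll b\ll d^2$. The constant for $b\gtrsim d^2$ remains open, as does the case of unknown covariances. Our lower bounds limit how well ideal pairs and their loss can be reproduced. They do not exclude good downstream accuracy obtained by other means.

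# Appendix

## A Proofs

### A.1 Proof of Theorem 1

For a fixed anchor and fixed negatives, the integrand of the loss varies by at most $2/\tau$ as $x^+$ varies. Hence $\mathrm{Gap}\le(2/\tau)\mathrm{TV}$. The bound $\mathrm{Shift}\le2\,\mathrm{TV}$ follows from $|f|=1$.

For the remaining inequality, put $\Delta=\tilde p_{\rm pos}-p_{\rm pos}$. This signed measure has zero first marginal.

**First step: five cells.** Let $A_0,\dots,A_4$ partition $\mathbb R^d$, with $p_\theta$-masses $p_0,\dots,p_4$ and $p_1,p_2,p_3\ge1/6$. Put $\delta_j=\Delta(A_0\times A_j)$, so that $\sum_j\delta_j=0$. We claim that $\max_j|\delta_j|\le C\,\mathrm{Gap}$.

For $a\in[0,1/2]^4$, choose orthonormal $v_1,\dots,v_4\in\mathbb R^5$ and a unit vector $v_0$ with $v_0\cdot v_j=a_j$. Let $f=v_j$ on $A_j$. Put $g_0=e^{1/\tau}$ and $g_j=e^{a_j/\tau}$ for $j\ge1$.

For $i\ge1$, anchors in $A_i$ contribute to the loss difference a function of $a_i$ alone. Anchors in $A_0$ contribute $\Phi(a)-\sum_j\delta_j\log g_j$, where
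$$\Phi(a)=\sum_{j=0}^4\delta_j\,\mathbb E\log\Big(g_j+\frac\beta K\sum_{l=0}^4N_lg_l\Big),\qquad N\sim\mathrm{Multinomial}(K;p).$$
So $\Phi$ is within uniform distance $\mathrm{Gap}$ of the linear space of sums of functions of one coordinate. This distance is continuous in $(\delta,p)$ and homogeneous in $\delta$. By compactness, it suffices to show that it vanishes only at $\delta=0$, among vectors with zero sum.

Suppose it vanishes. Then all mixed second differences of $\Phi$ vanish, so $\partial_{g_j}\partial_{g_l}\Phi=0$ for distinct $j,l\ge1$. Collect terms as $\Phi=\sum_Fc_F\log F(g)$, over distinct linear forms $F=\sum_iF_ig_i$. Each form has coefficient sum $1+\beta$, so no two are proportional, even as affine functions of $(g_1,\dots,g_4)$. The poles in the rational identity $\sum_Fc_FF_jF_l/F^2=0$ therefore cannot cancel. Thus $c_FF_jF_l=0$ for every $F$.

Take $F=g_j+\beta g_l$, with $j\ge1$ and $l\in\{1,2,3\}\setminus\{j\}$. Only positives in $A_j$ or $A_l$ produce this form, and $c_F=\delta_jp_l^K+\delta_lq$ for some $q\ge0$. Hence $\delta_j=-t_{jl}\delta_l$ with $t_{jl}\ge0$. In particular $\delta_1=-t_{12}t_{23}t_{31}\delta_1$, so $\delta_1=0$. Taking $l=1$ gives $\delta_2=\delta_3=\delta_4=0$, and then $\delta_0=0$. This proves the claim.

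**Second step: rectangles.** Given sets $A,A'$, split each of their four atoms into four parts of equal mass. This gives 16 cells of mass at most $1/4$. Any two cells can serve as $A_0$ and $A_4$, with the remainder split into three equal parts. The claim bounds $\Delta(A_0\times A_4)$ and $\Delta(A_0\times A_0)$. Summing over cells gives $|\Delta(A\times A')|\le C\,\mathrm{Gap}$.

**Last step.** By duality, $\mathrm{Shift}$ is the supremum of $\int h(x)\cdot f(x^+)\,d\Delta$ over $|h|\le1$ and $|f|=1$. Grothendieck's inequality [18, Theorem 3.5.1] states that
$$\sum_{i,j}a_{ij}\,u_i\cdot v_j\le2\max_{s_i,t_j=\pm1}\sum_{i,j}a_{ij}s_it_j$$
for real $a_{ij}$ and vectors $u_i,v_j$ in a Euclidean unit ball. Approximating $h$ and $f$ by simple functions gives $\mathrm{Shift}\le8\sup_{A,A'}|\Delta(A\times A')|\le C\,\mathrm{Gap}$. ∎

### A.2 Proof of Theorem 2

We may assume $\varepsilon<1$. The proof has four steps.

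**First step: a subfamily and a feature extractor.** Positive definite Gram matrices are dense among shapes. So we can choose weights $\alpha$ and linearly independent $a_1,\dots,a_M\in\mathbb R^M$, with shape in $\mathcal O$ and confusion constant $R_0\ge R/(1+\varepsilon)$. Let $w(s)$ and $J$ belong to this mixture on $\mathbb R^M$, and call the maximizing pair $(1,2)$. Put $y=J^{-1}(e_1-e_2)/R_0$. Then
$$y_1-y_2=1,\qquad y^\top Jy=1/R_0.$$

Write $x=(s,x')\in\mathbb R^M\times\mathbb R^{d-M}$. Let $\theta(r)$ have weights $\alpha$ and means $(a_k,y_kr)$, with density $p_r$ and posterior $w^r$. For small $\eta>0$, we have $\theta(r)\in\Theta_d$ whenever $|r|\le2\eta$.

Let $g(s)=\kappa\alpha_1(J^{-1}w(s))_1$, with $\kappa>0$ small enough that $|g|\le1$. The mean of $w_l$ in class $k$ is $J_{lk}/\alpha_k$. So the mean of $g$ in class $k$ is $\kappa\mathbf 1\{k=1\}$, for every $r$. The extractor $f=(g,\sqrt{1-g^2})$ gives
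$$\mathrm{Shift}(Q,\theta(r))\ge\int p_r(x)\,|h(x,r)-\kappa w_1^r(x)|\,dx,\tag{1}$$
where
$$h(x,r)=\int\mathbb E[g(x^+)\mid x,B]\ p_r^{\otimes b}(B)\,dB.$$
The inner expectation lies in $[-1,1]$ and does not depend on $r$.

**Second step: growth for complex parameters.** Fix $x$ with $\rho=|x'|>0$, and put $e=x'/\rho$. Write $r=r_0+te$, with $r_0\perp e$ and $|r_0|\le\eta$. The density $q_t=p_{r_0+te}$ extends to complex $t$, with $\int q_t=1$, and $h$ extends to an entire function of $t$. For $t=t_1+it_2$, Cauchy–Schwarz gives
$$\Big(\int|q_t|\Big)^2\le1+\int\frac{|q_t-q_{t_1}|^2}{q_{t_1}}\le1+t_2^2\sup_{|v|\le|t_2|}\int\frac{|\partial_tq_{t_1+iv}|^2}{q_{t_1}}.$$

The last integral is a function of $(|r_0|,t_1,v)$ that does not depend on $d$. It is continuous by dominated convergence, because $|\partial_tq_{t_1+iv}(\xi)|\le C(1+|\xi'\cdot e|)\,q_{t_1}(\xi)$ for bounded parameters. At the origin it equals $y^\top Jy$. After shrinking $\eta$, it is at most $(1+\varepsilon)/R_0$ for $|t|\le\eta$. In the variable $z=\rho t$, we obtain
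$$|h(z)|\le e^{\lambda(\operatorname{Im}z)^2}\quad\text{for }|z|\le\eta\rho,\qquad\lambda=\frac{(1+\varepsilon)b}{2R_0\rho^2}.\tag{2}$$

**Third step: a zero of the mixture density.** We have $p_r(x)/p_0(x)=Z(z)=\sum_kZ_k(z)$ and $w_1^r(x)=Z_1/Z$, where
$$Z_k(z)=w_k(s)\exp\Big(y_kz-\frac{y_k^2}{2}\Big(|r_0|^2+\frac{z^2}{\rho^2}\Big)\Big).$$
The integrand in (1) therefore equals $p_0(x)|G(z)|$, where $G=Zh-\kappa Z_1$ is entire.

Consider the rectangle $[-L,L]+i[0,2\pi]$. The harmonic measure of its bottom side, seen from $i\pi$, tends to $1/2$ as $L\to\infty$. Fix $L$ and $\delta\in(0,1)$ so that this measure is at least $1/(2+\varepsilon)$ from every point within $\delta$ of $i\pi$.

The function $(e^{y_1z}+e^{y_2z})/2$ vanishes at $i\pi$. By Rouché's theorem, $Z$ has a zero $z_0$ within $\delta$ of $i\pi$, provided $\eta$ is small, $\rho\ge\rho_0$ for a large constant $\rho_0$, and $w(s)$ is close to $(\frac12,\frac12,0,\dots,0)$. The last condition holds on a nonempty open set $A\subset\mathbb R^M$, because the $a_k$ are linearly independent. Increase $\rho_0$ so that the rectangle lies in $|z|\le\eta\rho_0$.

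Now $|G(z_0)|=\kappa|Z_1(z_0)|\ge c$, while (2) gives $|G|\le Ce^{4\pi^2\lambda}$ on the rectangle. Let $\omega$ be the harmonic measure of the bottom side from $z_0$. On that side, harmonic measure has density at most 1, by comparison with the half-plane. Subharmonicity of $\log|G|$ and Jensen's inequality give
$$c\le\Big(C\int_{-L}^L|G|\Big)^\omega\big(Ce^{4\pi^2\lambda}\big)^{1-\omega}.$$
Since $(1-\omega)/\omega\le1+\varepsilon$,
$$\int_{-L}^L|G(z)|\,dz\ge c\exp\Big(-(1+\varepsilon)^3\frac{2\pi^2b}{R\rho^2}\Big).\tag{3}$$

**Last step: averaging.** Take any $D\ge\max\{d,\rho_0^2\}$ and draw $r\sim\mathcal N(0,\eta^2I/(4D))$. Consider an anchor with $s\in A$ and $D\le\rho^2\le4D$. Then $z=r\cdot x'$ is Gaussian with variance in $[\eta^2/4,\eta^2]$, so its density on $[-L,L]$ is at least $c$. It is independent of $r_0$, and $\Pr(|r_0|\le\eta)\ge3/4$ by Markov's inequality. When $|z|\le L$ and $|r_0|\le\eta$, we have $|r|\le2\eta$.

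Integrate (1) over $|r|\le2\eta$, exchange the integrals, and apply (3):
$$\sup_{\Theta_d}\mathrm{Shift}\ge c\,\Pr(D\le\chi^2_{d-M}\le4D)\,\exp\Big(-(1+\varepsilon)^3\frac{2\pi^2b}{RD}\Big).$$

For $D=\max\{d,\rho_0^2\}$, the probability is positive for each $d$ and tends to $1/2$ as $d\to\infty$. It is therefore at least $c$. After renaming $\varepsilon$, this gives the first term in the minimum. It also gives the second term if $\sqrt b\le D$.

Otherwise take $D=\sqrt b$. One squared Gaussian coordinate lies in $[D,2D]$ with probability at least $ce^{-D}$. Independently, the other squared coordinates sum to at most $2D$ with probability at least $1/2$. The resulting bound is $ce^{-C\sqrt b}$. ∎

### A.3 Three lemmas

Call $X$ *$\sigma$-subgaussian* if $\mathbb Ee^{X^2/\sigma^2}\le2$. A vector is $\sigma$-subgaussian if all its unit projections are. We use the following standard facts about i.i.d. $\sigma$-subgaussian vectors $X_1,\dots,X_n\in\mathbb R^d$ [18, Proposition 2.6.1, Theorem 2.8.1, and the net argument of Theorem 4.4.5].

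- **(F1)** If they are centered, their sum is $C\sigma\sqrt n$-subgaussian.
- **(F2)** If $d=1$ and $0<\delta\le1$, then $\sum_jX_j^2\le n(\mathbb EX_1^2+\delta\sigma^2)$ with probability at least $1-2e^{-c\delta^2n}$.
- **(F3)** If they are centered, or if $n=1$, then $\|\sum_jX_jX_j^\top\|\le C\sigma^2(n+d+t)$ with probability at least $1-2e^{-t}$.

**Lemma 6.** *Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. square-integrable real vectors with mean $z$, and let $N\sim\mathrm{Poisson}(n)$ be independent of them. For a complex vector $\zeta$, define*
$$\Pi(\zeta)=\prod_{j\le N}\Big(1+\frac{\zeta\cdot\xi_j}n\Big),\qquad\hat z=\frac1n\sum_{j\le N}\xi_j,\qquad V(\zeta)=\frac1{n^2}\sum_{j\le N}|\zeta\cdot\xi_j|^2.$$
*Then*
$$\mathbb E\Pi=e^{\zeta\cdot z},\qquad\mathbb E|\Pi|^2=e^{2\operatorname{Re}\zeta\cdot z+\mathbb E|\zeta\cdot\xi|^2/n},\qquad|\Pi-e^{\zeta\cdot\hat z}|\le2Ve^{\operatorname{Re}\zeta\cdot\hat z+V/2}.$$

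*Proof.* The identities follow from $\mathbb Et^N=e^{n(t-1)}$. If $V\ge1$, the inequality follows from $|1+a|\le e^{\operatorname{Re}a+|a|^2/2}$. If $V<1$, use $|(1+a)e^{-a}-1|\le|a|^2$ for $|a|\le1$. This gives $|\Pi e^{-\zeta\cdot\hat z}-1|\le e^V-1\le2V$. ∎

Our estimators return a default value whenever $N$ exceeds the number of available observations. In the analysis, we define $\Pi$ on that event using additional independent copies.

**Lemma 7.** *Fix $\eta>0$. From $n\ge C_\eta d$ examples one can obtain a pilot $\tilde\theta\in\Theta_d$ such that, with probability at least $1-Ce^{-c_\eta n}$ and after relabeling the true classes, $|\tilde\alpha_k-\alpha_k|+|\tilde\mu_k-\mu_k|\le\eta$ for all $k$.*

*Proof.* Measure the distance between two laws by their largest discrepancy on a half-space. The means of two mixtures span at most $2M$ dimensions. By compactness and identifiability, there is $\gamma>0$, independent of $d$, such that distance at most $3\gamma$ implies the conclusion.

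Half-spaces have VC dimension $d+1$. So the distance from the empirical law to the true law is at most $C\sqrt{d/n}+t$ with probability at least $1-e^{-2nt^2}$ [17]. This is at most $\gamma$ when $t=\gamma/2$ and $n\ge C_\eta d$. Choose $\tilde\theta$ from a countable dense subset of $\Theta_d$ to minimize the distance to the empirical law, up to an additive $\gamma$. ∎

Given such a pilot, let $U$ be an $M$-dimensional subspace containing its means. Let $W=U+\operatorname{span}(\mu_1,\dots,\mu_M)$, and write $x_W$ for the projection of $x$ onto $W$. Only the analysis uses $W$.

**Lemma 8.** *For every $\varepsilon>0$ there is $\eta\in(0,1/2)$ with the following property. From an $\eta$-accurate pilot and $m\ge C$ fresh examples, one can form estimates $(\hat\kappa_k,\hat\mu_k)$ of $(\log\alpha_k,\mu_k)$ such that:*

1. *their biases have norm at most $Ce^{-cm}$;*
2. *their errors are $C/\sqrt m$-subgaussian;*
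3. *$|\hat\mu_k|^2\le C(1+d/m)$ always;*
4. *for all $x,k,l$,*
$$\mathbb E\big[x\cdot(\hat\mu_k-\hat\mu_l-\mu_k+\mu_l)\big]^2\le\frac{(1+\varepsilon)R|x|^2+C|x_W|^2}{m}.$$

*Proof.* Decompose an example as $S+X'$ and a mean as $a_k+r_k$, along $U$ and $U^\perp$. The law $p_\lambda$ of $S$ has the parameter $\lambda=(\alpha_1,\dots,\alpha_{M-1},a_1,\dots,a_M)$, whose dimension depends only on $M$. Let $\tilde\lambda$ and $\tilde w$ be the parameter and posterior of the pilot.

**First step: local coordinates.** Let $h(s)=\nabla_\lambda p_\lambda(s)|_{\lambda=\tilde\lambda}$, which is bounded. Define the entire functions
$$z(\lambda)=\int h\,(p_\lambda-p_{\tilde\lambda}),\qquad\Gamma_{kl}(\lambda)=\alpha_l\int\tilde w_k(s)\varphi(s-a_l)\,ds.$$
The Jacobian of $z$ at $\tilde\lambda$ is $\int hh^\top$. It is invertible, because distinct Gaussian densities and their first derivatives are linearly independent. Also $\Gamma(\tilde\lambda)=J(\tilde\theta)$.

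By the inverse function theorem, $\Psi=(\log\alpha,a,\Gamma^{-1})$ is a holomorphic function of $z$, bounded by $C$, near a closed polydisc $|z|_\infty\le\rho$ with $\rho\le1$. Compactness makes $\rho$ and $C$ uniform over pilots. For small $\eta$, the true parameter lies in this chart and has $|z|_\infty\le\rho/4$.

**Second step: estimating $\Psi$.** Let the $u_j$ be standard exponential and the $t_j$ uniform on $[0,2\pi]$, all independent. Put $\zeta_j=u_je^{-it_j}/\rho$. Cauchy's formula and the identity $\int_0^\infty e^{-u(1-a)}du=1/(1-a)$ give
$$\Psi(z)=\mathbb E_{u,t}\big[\Psi(\rho e^{it})e^{\zeta\cdot z}\big]\qquad\text{for }|z|_\infty\le\rho/2.$$
Apply Lemma 6 with $\xi=h(S)-\int hp_{\tilde\lambda}$ and $n=\delta m$, for a small constant $\delta$. Define
$$\Psi^*=\operatorname{Re}\mathbb E_{u,t}\big[\Psi(\rho e^{it})\,\Pi(\zeta)\,\mathbf 1\{|u|_1\le\gamma n\}\big].$$

Since $\xi$ is bounded, $\mathbb E|\zeta\cdot\xi|^2/n\le C|u|_1^2/n$. The same bound holds for $V(\zeta)$ when $N\le2n$. Choose $\gamma$ so that this bound is at most $|u|_1/2$ on the truncated region. Lemma 6 then shows that $\Psi^*$ has bias at most $Ce^{-cn}$ and a bounded second moment. It also gives $|\Psi^*-\Psi(\hat z)|\le C/n$ on the event $\{N\le2n,\ |\hat z|_\infty\le\rho/2\}$.

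Set $\hat\Psi=(\hat\kappa,\hat a,\hat A)$ equal to $\Psi^*$ on this event and to $\Psi(0)$ otherwise. Chernoff's bound for a Poisson sum with bounded terms gives $\Pr(|\hat z-z|>t)\le Ce^{-cnt^2}$ for $t\le1$. So the event fails with probability at most $Ce^{-cn}$. It follows that $\hat\Psi$ is bounded and that its error is $C/\sqrt m$-subgaussian. By Cauchy–Schwarz, its bias is at most $Ce^{-cm}$.

**Last step: the orthogonal components.** On the remaining $m'\ge(1-3\delta)m$ examples, let $\bar X_k$ be the average of $\tilde w_k(S)X'$. Then $\mathbb E\bar X=\Gamma r$. Put $\hat\mu=\hat a+\hat A\bar X$, so that
$$\hat\mu-\mu=(\hat a-a)+(\hat A-\Gamma^{-1})\Gamma r+\hat A(\bar X-\Gamma r).$$
The first two terms lie in $W$ and are $C/\sqrt m$-subgaussian. Given $\hat\Psi$, the third is centered and is $C/\sqrt m$-subgaussian by (F1). This proves items 1 and 2.

For item 4, the first two terms contribute at most $C|x_W|^2/m$, and their cross term with the third vanishes. With $y=\hat A^\top(e_k-e_l)$, the third contributes at most
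$$\mathbb E[(y\cdot\tilde w(S))^2]\,\frac{|x|^2+C|x_W|^2}{m'}.$$
As $\eta\to0$ and $m\to\infty$, the expectation approaches $(e_k-e_l)^\top J(\tilde\theta)^{-1}(e_k-e_l)\le R$, uniformly over pilots. Item 4 follows for small $\delta,\eta$ and large $m$, with $\varepsilon/2$ in place of $\varepsilon$.

Finally, by (F3), the bound in item 3 fails with probability at most $Ce^{-m}$. On that event, replace $\hat\mu$ by $\tilde\mu$, whose error is at most 1. This changes the bias in any unit direction by at most $Ce^{-m/2}$. It preserves item 2, and it adds at most $C|x|^2e^{-m}$ in item 4. ∎

### A.4 Proof of Theorem 3

It suffices to prove the bound for small $\varepsilon$, with $1-O(\varepsilon)$ in the exponent. We will choose a large constant $L$ and then a larger constant $\Lambda\ge L^2$. Unsubscripted constants do not depend on either. Put
$$D=d+\Lambda\sqrt b,\qquad T=b/D,\qquad m=\lfloor\sqrt b\rfloor,\qquad n=\frac{(1-6\varepsilon)b}{2m}.$$
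We may assume that $T$ exceeds any given constant, since otherwise the prefactor makes the theorem trivial. In particular, $b$ and $b/d$ are large. We call a quantity *negligible* if it is at most $Ce^{-c\sqrt b}$. Note that $\sqrt b\ge\Lambda T$.

Use $\lfloor\varepsilon b\rfloor$ examples for the pilot, and condition on its being accurate enough for Lemma 8. By Lemma 7, the failure probability is negligible. Divide the remaining examples into blocks of size $2m$. There are enough for three disjoint groups of $\lfloor\varepsilon n\rfloor$, $\lfloor(1+\varepsilon)n\rfloor$ and $\lfloor2\varepsilon n\rfloor$ blocks.

By chi-square concentration, the anchor satisfies
$$|x|^2\le(1+\varepsilon)d+C\sqrt b,\qquad|x_W|^2\le C\sqrt b$$
outside an event of negligible probability. Fix such an anchor.

**First step: estimating the logits.** The posterior is $w(x)=\sigma(\ell)$, where $\sigma$ now denotes the softmax and $\ell_k=\log\alpha_k+\mu_k\cdot x-|\mu_k|^2/2$. Each block gives two independent copies of the estimator in Lemma 8. From them form
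$$\hat\ell_k=\hat\kappa_k+\tfrac12x\cdot(\hat\mu_k+\hat\mu_k')-\tfrac12\hat\mu_k\cdot\hat\mu_k'.$$
The bias of $\hat\ell$ is negligible. The error in the last inner product is $\hat\mu_k\cdot(\hat\mu_k'-\mu_k)+(\hat\mu_k-\mu_k)\cdot\mu_k$. By items 2 and 3, it is subgaussian with squared parameter $C(1+d/m)/m\le C\sqrt b/m$. Hence the error in $\hat\ell_k-\hat\ell_l$ is $C\sqrt{D/m}$-subgaussian. By item 4, its second moment is at most
$$\frac{(1+\varepsilon)^3Rd+C\sqrt b}{2m}.\tag{4}$$

Project all logit vectors onto $H=\{z\in\mathbb R^M:\sum_kz_k=0\}$. On $H$, use the norms $\operatorname{osc}z=\max_kz_k-\min_kz_k$ and $\|u\|=\frac12\sum_k|u_k|$.

Let $\tilde\ell$ be the average of $\hat\ell$ over the first group. By (F1), $\operatorname{osc}(\tilde\ell-\ell)\le L$ except with probability $Ce^{-cL^2T}$. Condition on such an $\tilde\ell$.

Apply Lemma 6 to $\xi=\hat\ell-\tilde\ell$, using the second group and Poisson mean $n$. Its mean $z$ has $\operatorname{osc}z\le2L$. For $\Lambda$ large in terms of $L$, (4) gives $\mathbb E(\xi_k-\xi_l)^2\le(1+\varepsilon)^3RD/(2m)$. Also, $\xi_k-\xi_l$ is $C\sqrt{D/m}$-subgaussian. Put
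$$s^2=\frac{(1+\varepsilon)^5RD}{2mn}=\frac{(1+O(\varepsilon))R}{T}.$$
Let $\mathcal G$ be the observable event
$$N\le(1+\varepsilon)n,\qquad\operatorname{osc}\hat z\le5L,\qquad V(e_k-e_l)\le s^2\ \text{ for all }k,l.$$
Poisson concentration, (F1) and (F2) give $\Pr(\mathcal G^c)\le Ce^{-cL^2T}+Ce^{-c\sqrt b}$.

The unit ball of $\|\cdot\|$ is the convex hull of the vectors $e_k-e_l$. Therefore, for $u,v\in H$ and $\zeta=v+iu$,
$$\frac{\mathbb E|\zeta\cdot\xi|^2}{n}\le s^2(\|v\|^2+\|u\|^2),\qquad V(\zeta)\le s^2(\|v\|^2+\|u\|^2)\ \text{ on }\mathcal G.\tag{5}$$

**Second step: representing the softmax.** Define
$$F_k(z)=\frac{\sigma_k(\tilde\ell+z)}{\sigma_k(\tilde\ell)}=\frac{e^{z_k}}{\sum_l\sigma_l(\tilde\ell)e^{z_l}},\qquad\Xi(z)=\Big(\sum_{k,l}e^{(z_k-z_l)/4}\Big)^8.$$
Consider the tube $\operatorname{osc}(\operatorname{Im}z)\le\pi-\varepsilon$ in $H+iH$. There, the terms in the denominator of $F_k$ lie in a sector of angle $\pi-\varepsilon$. So $F_k$ is holomorphic and $|F_k|\le e^{\operatorname{osc}\operatorname{Re}z}/\sin(\varepsilon/2)$. The terms inside $\Xi$ have arguments in $(-\pi/4,\pi/4)$, so $|\Xi|\ge e^{2\operatorname{osc}\operatorname{Re}z}/16$. Thus $|F_k/\Xi|\le Ce^{-\operatorname{osc}\operatorname{Re}z}$ throughout the tube.

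For $u\in H$, choose $y\in H$ with $\operatorname{osc}y\le\pi-\varepsilon$ and $u\cdot y=(\pi-\varepsilon)\|u\|$. Shifting the contour by $-iy$ shows that the normalized Fourier transform $G_k$ of $F_k/\Xi$ satisfies
$$|G_k(u)|\le Ce^{-(\pi-\varepsilon)\|u\|}.\tag{6}$$
Expand $\Xi$ as a finite sum $\sum_vc_ve^{v\cdot z}$, with $v\in H$ and $\|v\|\le2$. Fourier inversion gives, for real $z$,
$$F_k(z)=\sum_vc_v\int_HG_k(u)\,e^{(v+iu)\cdot z}\,du.$$

**Third step: drawing the class.** Put $\Omega=2(\pi-2\varepsilon)/s^2$ and define
$$\hat w_k=\sigma_k(\tilde\ell)\operatorname{Re}\sum_vc_v\int_{\|u\|\le\Omega}G_k(u)\,\Pi(v+iu)\,du.$$
On the region of integration, $s^2\|u\|^2/2\le(\pi-2\varepsilon)\|u\|$. So (6) gives $|G_k(u)|e^{s^2\|u\|^2/2}\le Ce^{-\varepsilon\|u\|}$ there. The integral of $|G_k|$ outside the region is at most $Ce^{-(\pi-2\varepsilon)\Omega}$. With (5), the three parts of Lemma 6 now give
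$$|\mathbb E\hat w_k-\sigma_k(\tilde\ell+z)|\le C_Le^{-(\pi-2\varepsilon)\Omega},\qquad\mathbb E\hat w_k^2\le C_L,\tag{7}$$
$$|\hat w_k-\sigma_k(\tilde\ell+\hat z)|\le C_Ls^2\,\sigma_k(\tilde\ell)\quad\text{on }\mathcal G.\tag{8}$$

For one index $k$ maximizing $\sigma_k(\tilde\ell)$, redefine $\hat w_k=1-\sum_{l\ne k}\hat w_l$. The bounds (7) and (8) persist, because $\sigma_k(\tilde\ell)\ge1/M$ for this index. On $\mathcal G$ we have $\sigma_k(\tilde\ell+\hat z)\ge e^{-5L}\sigma_k(\tilde\ell)$ for every $k$. Since $T$ is large, (8) shows that $\hat w$ is a probability vector on $\mathcal G$.

The rule draws its class from $\hat w$ on $\mathcal G$, and chooses class 1 otherwise. The difference between $\tilde\ell+z$ and $\ell$ is negligible. By (7), and by Cauchy–Schwarz on $\mathcal G^c$, the law of the class differs from $w(x)$ in total variation by at most
$$C_L\Big(e^{-2(\pi-2\varepsilon)^2/s^2}+e^{-cL^2T}+e^{-c\sqrt b}\Big).\tag{9}$$
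This bound also absorbs the failure probability of $\tilde\ell$.

**Fourth step: drawing from class $k$.** Use the third group, which is independent of the chosen class. Apply Lemma 6 anew, with $\xi=\hat\mu_k-\tilde\mu_k$ and Poisson mean $n'=\varepsilon n$. Now $z$ differs negligibly from $\mu_k-\tilde\mu_k$, and $|z|\le1$. With $g\sim\mathcal N(0,I)$, define
$$q(y)=\varphi(y)\,\mathbb E_g\Pi(y+ig).$$

This function is real, by the symmetry of $g$. If $y$ is an independent standard Gaussian, the law of $y+ig$ is invariant under multiplication by unit complex numbers. The polynomial $\Pi$ then averages to its constant term, so $\int q=1$. Averaging over the data instead gives
$$\mathbb Eq(y)=\varphi(y)\,\mathbb E_ge^{z\cdot(y+ig)}=\varphi(y-z).$$

If $N\le2n'$, the rule draws $y$ from $q_+/\int q_+$ and outputs $\tilde\mu_k+y$. Otherwise it outputs $\tilde\mu_k$. The normalized positive part has $L^1$ distance $2\int q_-$ from $q$. So the output is within negligible total variation of $\mathcal N(\mu_k,I)$, provided $\mathbb E\int q_-$ is negligible.

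To show this, take $y$ and $g$ standard Gaussian, independent of each other and of the data. By Cauchy–Schwarz,
$$\mathbb E\int q_-\le\big(\mathbb E|\Pi(y+ig)|^2\big)^{1/2}\Pr(q(y)<0)^{1/2}.\tag{10}$$
By item 3 of Lemma 8, the matrix $A_0=\mathbb E\xi\xi^\top/n'$ has trace at most $C/T$. Lemma 6 then gives
$$\mathbb E|\Pi(y+ig)|^2=\mathbb E\exp\big(2z\cdot y+y^\top A_0y+g^\top A_0g\big)\le C.$$

Let $A=\sum_{j\le N}\xi_j\xi_j^\top/n'^2$. Outside an event of negligible probability,
$$N\le2n',\qquad\operatorname{tr}A\le C/T,\qquad\|A\|_{\rm op}\le C/\sqrt b,\qquad|\hat z|\le3.$$
The trace bound follows from item 3. For the last two bounds, condition on $N$ and apply (F1) and (F3) to the vectors $\xi_j-z$, with $t=\sqrt b$. They give
$$\Big\|\sum_{j\le N}\xi_j\xi_j^\top\Big\|_{\rm op}\le Cn'+\frac{C(d+\sqrt b)}m\le C\sqrt b,\qquad\Big|\hat z-\frac N{n'}z\Big|^2\le\frac{C(d+\sqrt b)}{mn'}\le\frac CT.$$

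With $V=y^\top Ay+g^\top Ag$, the inequality in Lemma 6 gives
$$\Big|\frac{q(y)}{\varphi(y)}-e^{\hat z\cdot y-|\hat z|^2/2}\Big|\le e^{\hat z\cdot y}\,\mathbb E_g\big[2Ve^{V/2}\big].$$
There is an absolute constant $\gamma>0$ such that the last expectation is below $e^{-9/2}$ whenever $y^\top Ay\le\gamma$ and $\operatorname{tr}A\le\gamma/4$. In that case $q(y)>0$. The trace condition holds because $T$ is large. Chernoff's bound gives
$$\Pr_y(y^\top Ay>\gamma)\le\exp\Big(-\frac{\gamma-2\operatorname{tr}A}{4\|A\|_{\rm op}}\Big)\le e^{-c\sqrt b}.$$
Thus (10) is negligible.

**Last step.** Add the errors of the two draws, and average over the anchor and the pilot. This bounds $\mathrm{TV}(Q,\theta)$ by an expression of the form (9). The first exponent in (9) is $(1-O(\varepsilon))2\pi^2T/R$. Choose $L$ so that $cL^2\ge2\pi^2/R$. Then choose $\Lambda$ large enough for the first step and so that $c\Lambda\ge2\pi^2/R$. The other two terms are then at most $e^{-2\pi^2T/R}$. ∎

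### A.5 Proof of Theorem 4

By Theorem 1, each of the three quantities lies between $c\,\mathrm{Shift}$ and $C\,\mathrm{TV}$. Apply Theorems 2 and 3. The first claim follows because $b/(d+C\sqrt b)$ has the order of $\min\{b/d,\sqrt b\}$. In the regime of the second claim, $\sqrt b=o(d)$ and the constant prefactors contribute $o(b/d)$ to the logarithm. Let $\varepsilon\to0$ after taking the limit. ∎

### A.6 Proof of Proposition 5

(a) Take the real orthonormal Fourier basis of sines and cosines. Preserving the phase preserves the sign of $u\cdot x$ for each basis vector $u$. Since $\sum_u\sum_k(u\cdot\mu_k)^2\le C$, some $u$ has $|u\cdot\mu_k|\le C/\sqrt d$ for all $k$. Let $f(x)=\operatorname{sign}(u\cdot x)$, with $\operatorname{sign}0=1$. Under the rule, the conditional mean of $f(x^+)$ is $f(x)=\pm1$. Under the ideal law, its absolute value is at most $C/\sqrt d$.

(b) Fix a mixture in $\Theta_d$ whose shape does not depend on $d$, and a unit vector $u$ orthogonal to its means. Let $\theta_t$ translate every mean by $tu$, and put $\delta=c_0/\sqrt{b+1}$. For small $c_0$, we have $\theta_\delta\in\Theta_d$. Moreover, the laws of $(x,B)$ under $\theta_0$ and $\theta_\delta$ are within total variation $1/2$.

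Use $f(x)=e^{iu\cdot x}$, viewed as a unit vector in $\mathbb R^2$. Its ideal conditional mean is $e^{-1/2}e^{it}$. Its conditional mean under the rule is $e^{-1/2}\mathbb E[e^{iu\cdot\nu}\mid x]$. Hence
$$\mathrm{Shift}(Q,\theta_t)\ge e^{-1/2}\,\mathbb E_{\theta_t}[1-\cos(u\cdot\nu-t)].$$
For every real $a$, we have $(1-\cos a)+(1-\cos(a-\delta))\ge2(1-\cos(\delta/2))$. Integrate this inequality against the minimum of the two laws of $\nu$, which has mass at least $1/2$. The shifts at $\theta_0$ and $\theta_\delta$ then sum to at least $c\delta^2$. ∎
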